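# Integral action with input nonlinearities for dissipative systems with compact resolvent: a short stability proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Andrieu, Astolfi, Bajodek, Xu and Lou proved that a forwarding feedback globally asymptotically stabilizes a dissipative linear system on a Hilbert space in cascade with an integrator. In their theorem, a scalar input acts through a bounded operator and a monotone Lipschitz nonlinearity that vanishes only at zero. The generator has a compact inverse, the steady-state gain is nonzero, and the collocated output is approximately observable. We give a short, self-contained proof under the same assumptions. It rests on one identity for the moving averages of the state and applies directly to mild solutions. It uses no nonlinear semigroup theory, no invariance principle and no observability analysis of the cascade.

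## I. Introduction

Saturations and other actuator nonlinearities are a classical obstacle to the stabilization of infinite-dimensional systems. For dissipative plants, the usual approach is that of Slemrod [2], which builds on [3]. One shows that the closed loop generates a nonlinear contraction semigroup with precompact orbits, and then identifies the limit set by LaSalle's principle and observability. This approach is applied to cone-bounded feedback in [4] and to cascades in [5]. A second approach, found in [6] and [7, Theorem 1.2], compares the system with the linearly damped one. It requires the nonlinearity to satisfy $s\psi(s)\ge\alpha s^2$ near zero for some $\alpha>0$.

Integral action can be added by forwarding [8], which was adapted to exponentially stable semigroups in [9]. Ma et al. [1] treat plants that are only dissipative, and they allow nonlinearities such as $s^3/(1+s^2)$, which the second approach excludes. Their proof follows the first approach and includes a separate study of the observability of the cascade.

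This article gives a simpler proof of their main result [1, Theorems 1 and 2]. The idea is to apply observability to the increments $x(t+h)-x(t)$ of the plant state. The integrator drops out of these increments in the limit, so observability of the plant alone makes them tend weakly to zero. The compact inverse of the generator turns this into strong convergence of the averages of $x$, and Barbalat's lemma concludes.

The theorem, the feedback and the Lyapunov functional are those of [1], and the individual tools are classical:

- Well-posedness is obtained by Lipschitz perturbation [10, Section 6.1], as is done for forwarding in [11].
- Barbalat's lemma is applied to the dissipation as in [5].
- Deducing weak convergence from observability goes back at least to [12] and [13]; see also [14].

Our contribution is the passage through increments and averages, which we have not found in these works.

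Sections II and III set up the problem and state the results. Section IV contains the proofs, and Section V compares them with earlier ones. The boundary-controlled wave equation that illustrates [1] lies outside the abstract theorem and is not treated here.

*Notations.* All spaces are real, and $\mathbb R_+=[0,\infty)$. We write $\mathcal L(X_1,X_2)$ for the bounded linear operators from $X_1$ to $X_2$, and $\rightharpoonup$ for weak convergence. Domains of operators carry the graph norm. For $h>0$ and a continuous function $f$ from $\mathbb R_+$ to a Banach space, the moving average of $f$ and its derivative are

$$
f_h(t)=\frac1h\int_t^{t+h}f(s)\,ds,\qquad \dot f_h(t)=\frac{f(t+h)-f(t)}{h}.
$$

As $h\to0$, $f_h\to f$ uniformly on bounded intervals. The convergence is uniform on $\mathbb R_+$ if $f$ is uniformly continuous.

## II. Problem statement and preliminaries

Let $X$ be a Hilbert space and consider

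$$
\dot x=Ax+B\psi(u),\qquad \dot z=Cx,\qquad (x(0),z(0))=(x_0,z_0). \tag{1}
$$

Here $A$ generates a $C_0$-semigroup $(e^{tA})_{t\ge0}$ on $X$, $B\in\mathcal L(\mathbb R,X)$ and $C\in\mathcal L(D(A),\mathbb R)$. Throughout, $\psi$ belongs to the following class.

**Definition 1.** A *Lipschitz monotonic nonlinearity* is a nondecreasing function $\psi:\mathbb R\to\mathbb R$ that has a global Lipschitz constant $L$ and satisfies $\psi(s)=0$ if and only if $s=0$.

**Assumption 1.**

1. There is a coercive self-adjoint $P\in\mathcal L(X,X)$ such that $\langle Ax,Px\rangle\le0$ for all $x\in D(A)$.
2. $A$ has an inverse $A^{-1}\in\mathcal L(X,D(A))$.
3. The embedding of $D(A)$ in $X$ is compact.

Items 2 and 3 make $A^{-1}$ a compact operator on $X$.

Equip $X_e=X\times\mathbb R$ with the norm $\|(x,z)\|=\|x\|+|z|$. With $\xi=(x,z)$, system (1) becomes

$$
\dot\xi=F\xi+G\psi(u),\qquad 
F=\begin{pmatrix}A&0\\ C&0\end{pmatrix},\quad G=\begin{pmatrix}B\\0\end{pmatrix},\quad D(F)=D(A)\times\mathbb R. \tag{2}
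$$

## III. Controller design

### A. State feedback design

Set $M=CA^{-1}\in\mathcal L(X,\mathbb R)$ and $m=MB\in\mathbb R$, and fix any $\mu>0$. Since $B^*M^*=m$, the feedback of [1] is

$$
u=K\xi=-B^*Px+\mu m\,(z-Mx), \tag{3}
$$

and the closed loop is

$$
\dot\xi=F\xi+G\psi(K\xi),\qquad \xi(0)=\xi_0. \tag{4}
$$

We use the forwarding coordinate $w=z-Mx$. The map $J:(x,z)\mapsto(x,w)$ is an isomorphism of $X_e$ and of $D(F)$. Because $MA=C$ on $D(A)$,

$$
JFJ^{-1}=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad JG=\begin{pmatrix}B\\-m\end{pmatrix}.
$$

Hence $F$ generates the semigroup $e^{tF}=J^{-1}\operatorname{diag}(e^{tA},1)J$.

A *mild solution* of (4) is a function $\xi\in C^0(\mathbb R_+;X_e)$ such that

$$
\xi(t)=e^{tF}\xi_0+\int_0^te^{(t-s)F}G\psi(K\xi(s))\,ds. \tag{5}
$$

In the new coordinates, (5) reads

$$
x(t)=e^{tA}x(0)+\int_0^te^{(t-s)A}Bv(s)\,ds,\qquad \dot w=-mv, \tag{6}
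$$

where $v=\psi(u)$ and

$$
u=-B^*Px+\mu m w. \tag{7}
$$

A *classical solution* is a function in $C^1(\mathbb R_+;X_e)\cap C^0(\mathbb R_+;D(F))$ that satisfies (4) at every time. Every classical solution is mild, by variation of constants.

### B. Well-posedness and stability

**Theorem 1 (Well-posedness and stability).** *Let $\psi$ be as in Definition 1, and let items 1 and 2 of Assumption 1 hold. For every $\xi_0\in X_e$, system (4) has a unique mild solution, which is classical if $\xi_0\in D(F)$. Moreover, there is $k>0$ such that any two mild solutions satisfy*

$$
\|\xi_1(t)-\xi_2(t)\|\le k\,\|\xi_1(0)-\xi_2(0)\|\qquad\text{for all }t\ge0. \tag{8}
$$

*In particular, $\|\xi(t)\|\le k\|\xi_0\|$, so the origin is stable.*

By (8) and the density of $D(F)$, the mild solutions are exactly the uniform limits of classical ones. They therefore coincide with the trajectories of the nonlinear semigroup used in [1]. The compact embedding and the admissibility of $C$, both assumed there, are not needed for Theorem 1.

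### C. Asymptotic convergence result

**Assumption 2.**

1. $m=CA^{-1}B\ne0$.
2. The pair $(A,B^*P)$ is approximately observable: if $p\in X$ and $B^*Pe^{sA}p=0$ for all $s\ge0$, then $p=0$.

**Theorem 2 (Asymptotic stability).** *Let $\psi$ be as in Definition 1, and let Assumptions 1 and 2 hold. Then the origin of (4) is globally asymptotically stable: every mild solution satisfies $\|\xi(t)\|\le k\|\xi_0\|$ for all $t\ge 0$, and $\|\xi(t)\|\to0$ as $t\to\infty$.*

## IV. Proofs

### A. Proof of Theorem 1

Let $V(x,w)=\langle Px,x\rangle+\mu w^2$. The following lemma concerns the linear open-loop system. Its first identity is used in both theorems.

**Lemma 1.** *Let items 1 and 2 of Assumption 1 hold. Let $v:\mathbb R_+\to\mathbb R$ be any continuous function, and let $x,w,u$ satisfy (6) and (7). Then, for all $h>0$ and $t\ge0$,*

$$
x_h(t)=A^{-1}\big(\dot x_h(t)-Bv_h(t)\big), \tag{9}
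$$

$$
V(x(t),w(t))+2\int_0^tu(s)v(s)\,ds\le V(x(0),w(0)). \tag{10}
$$

*Proof.* For every $p\in X$, the function $t\mapsto A^{-1}e^{tA}p=e^{tA}A^{-1}p$ is $C^1$, with derivative $e^{tA}p$. We may thus apply $A^{-1}$ to the first equation of (6) and differentiate, which gives

$$
\tfrac{d}{dt}A^{-1}x=x+A^{-1}Bv.
$$

Averaging over $[t,t+h]$ yields (9).

By (9), $x_h(t)\in D(A)$ and $\dot x_h=Ax_h+Bv_h$. Since also $\dot w_h=-mv_h$,

$$
\tfrac{d}{dt}V(x_h,w_h)=2\langle Ax_h,Px_h\rangle+2v_h\,(B^*Px_h-\mu mw_h)\le-2u_hv_h .
$$

Integrating over $[0,t]$ and letting $h\to0$ yields (10). ∎

**Proof of Theorem 1.**

*Existence and uniqueness.* Choose $\tau>0$ such that $\tau L\|G\|\|K\|\sup_{0\le s\le\tau}\|e^{sF}\|<1$. The right-hand side of (5) is then a strict contraction of $C^0([0,\tau];X_e)$, so it has a unique fixed point. As $\tau$ does not depend on $\xi_0$, repeating this on successive intervals gives a unique mild solution on $\mathbb R_+$.

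*Stability.* The difference of two mild solutions satisfies (6) and (7) with $u=u_1-u_2$ and $v=\psi(u_1)-\psi(u_2)$. Since $\psi$ is nondecreasing, $uv\ge0$, and (10) gives

$$
V\big(J(\xi_1(t)-\xi_2(t))\big)\le V\big(J(\xi_1(0)-\xi_2(0))\big).
$$

The norm $\xi\mapsto V(J\xi)^{1/2}$ is equivalent to that of $X_e$, because $P$ is bounded and coercive and $J$ is an isomorphism. This proves (8). Taking $\xi_2=0$ gives stability. Comparing a solution with its time shift, which is again a solution, gives

$$
\|\xi(t+h)-\xi(t)\|\le k\,\|\xi(h)-\xi_0\|\qquad\text{for all }t,h\ge0. \tag{11}
$$

*Regularity.* Let $\xi_0\in D(F)$. By (5), $\|\xi(h)-\xi_0\|=O(h)$ as $h\to0$. So $\xi$ is Lipschitz by (11), and so is the scalar function $v=\psi(K\xi)$. The function

$$
g(t)=e^{tA}\big(Ax_0+Bv(0)\big)+\int_0^te^{(t-s)A}B\dot v(s)\,ds
$$

is continuous because $\dot v\in L^\infty$. By Fubini's theorem,

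$$
x_0+\int_0^tg(r)\,dr=e^{tA}x_0+\int_0^te^{sA}Bv(t-s)\,ds=x(t).
$$

Thus $x$ is $C^1$, and letting $h\to0$ in (9) gives $x=A^{-1}(\dot x-Bv)$. Hence $x\in C^0(\mathbb R_+;D(A))$ and $\dot x=Ax+Bv$. Together with $\dot w=-mv$, this shows that $\xi=J^{-1}(x,w)$ is classical. ∎

### B. Proof of Theorem 2

We use Barbalat's lemma in the following form.

**Lemma 2.** *Let $f$ be a uniformly continuous function from $\mathbb R_+$ to a Banach space. If $f_h(t)\to0$ as $t\to\infty$ for every $h>0$, then $f(t)\to0$.*

*Proof.* For every $h>0$, $\limsup_{t\to\infty}\|f(t)\|\le\sup_{t\ge0}\|f(t)-f_h(t)\|$. The right-hand side tends to zero with $h$. ∎

**Proof of Theorem 2.** Stability is given by Theorem 1. Let $\xi$ be any mild solution. It is bounded by (8) and uniformly continuous by (11), and hence so are $x$, $u$ and $v=\psi(u)$. The limits below are taken as $t\to\infty$.

*Step 1: the control tends to zero.* The product $uv$ is uniformly continuous and nonnegative. It is integrable by (10), so its moving averages tend to zero. Lemma 2 gives $u\psi(u)\to0$. For $|s|\ge\varepsilon>0$ we have

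$$
s\psi(s)\ge\varepsilon\min\{\psi(\varepsilon),-\psi(-\varepsilon)\}>0 .
$$

Therefore $u\to0$ and $v\to0$.

*Step 2: the increments tend weakly to zero.* Fix $h>0$. The function $\dot x_h(t)=(x(t+h)-x(t))/h$ is bounded. By (6), (7) and Step 1,

$$
B^*P\dot x_h=-\dot u_h-\mu m^2v_h\to0. \tag{12}
$$

For each fixed $s\ge0$, (6) and $v\to0$ also give

$$
x(t+s)-e^{sA}x(t)=\int_0^se^{(s-r)A}Bv(t+r)\,dr\to0 .
$$

Using this at the times $t+h$ and $t$, we get $\dot x_h(t+s)-e^{sA}\dot x_h(t)\to0$.

Now suppose that $\dot x_h(t_n)\rightharpoonup p$ along some sequence $t_n\to\infty$. For every $s\ge0$, (12) gives

$$
B^*Pe^{sA}p=\lim_{n\to\infty}B^*Pe^{sA}\dot x_h(t_n)=\lim_{n\to\infty}B^*P\dot x_h(t_n+s)=0 ,
$$

so $p=0$ by observability. Since every bounded sequence in $X$ has a weakly convergent subsequence, it follows that $\dot x_h\rightharpoonup0$.

*Step 3: the state tends to zero.* The compact operator $A^{-1}$ turns weak convergence into norm convergence. By (9) and Steps 1 and 2,

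$$
x_h=A^{-1}(\dot x_h-Bv_h)\to0\qquad\text{for every }h>0 .
$$

Lemma 2 gives $x\to0$. Finally, $\mu mw=u+B^*Px\to0$ and $m\ne0$, so $w\to0$ and $z=w+Mx\to0$. ∎

## V. General method and comparison with earlier proofs

The table shows what replaces each part of the argument in [1].

| Task | In [1] | Here |
|---|---|---|
| Well-posedness | Range condition by Schauder's theorem, then the generation theorem for nonlinear semigroups | Banach's fixed point theorem and Lemma 1 |
| Observability | Two lemmas extend it from $(A,B^*P)$ to $(F,K)$ | Used as assumed, on the increments of $x$ |
| Compactness | Compactness of the nonlinear resolvent, to obtain precompact orbits as in [2] | The linear operator $A^{-1}$ in (9) |
| Identifying the limit | Invariance principle for contraction semigroups, from [2] | Lemma 2 and Step 2 |
| General initial data | Density argument | Not needed |

One could shorten [1] with known tools alone, by taking well-posedness from [10] and Barbalat's lemma from [5]. The resulting proof would still have to:

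1. bound classical solutions in the graph norm;
2. show that their limit points generate free trajectories with $K\xi\equiv0$;
3. prove that $(F,K)$ is approximately observable;
4. extend the conclusion to mild solutions by density.

Section IV-B keeps only an analogue of the second task, namely the weak limit in Step 2. It does not use the regularity statement of Theorem 1. The third task disappears because the integrator enters (12) only through $\mu m^2v_h$, which already tends to zero.

## VI. Conclusion

Under the assumptions of [1], well-posedness and global asymptotic stability follow from the contraction principle, the averaged equation (9) and two uses of Barbalat's lemma. The proof also shows where the hypotheses enter. Observability is used only in Step 2, compactness only in Step 3, and the condition $CA^{-1}B\neq0$ only in the last sentence of the proof.

The boundedness of $B$ is used throughout, in particular to make $u$ uniformly continuous along mild solutions. An extension to boundary control would need a further argument.
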